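# A Short Regret Analysis of Centralized Mobile Service Offloading

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tekin and van der Schaar proposed an algorithm that learns to offload mobile service requests to a network of machines. Their main theorem bounds its average regret by $\delta$ when the request statistics drift slowly. We show that this theorem is false as printed, and give a short, self-contained proof of a corrected statement. The algorithm, round length, benchmark and conclusion are unchanged. The admissible drift shrinks by a factor independent of $\delta$, and a condition on the queue capacity replaces a condition on the mixing time. Two counterexamples show that neither change can be dropped. The proof consists of a second moment estimate, a comparison of two queues and a telescoping sum.**

***Index Terms*—Online learning, service offloading, robust dynamic programming, regret.**

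## I. Introduction

A mobile device can save battery energy by handing a task to a nearby machine. When many devices share a few machines, a controller must decide where each request is served and which requests are denied. Good decisions depend on user activity, which is unknown and changes over time.

Tekin and van der Schaar [1] address this problem with *centralized service offloading* (CSO). The algorithm estimates the request dynamics during one round and solves a robust dynamic program to obtain its policy for the next. Their main result [1, Theorem 1] states that the average regret of CSO is at most $\delta$ if the drift is small enough. Their argument uses cover times and a Chernoff bound to place the true dynamics in an uncertainty set. For the central step, which converts this into a regret bound, it refers to the analysis of Yu and Mannor [2].

This paper gives a direct proof. Only the next request vector is uncertain, so we need to know only how much the value function varies with the requests *when the queues are held fixed*. One extra queued task costs at most one denial, and this bounds the variation in a few lines. The regret of a round is then linear in the estimation error, however large that error is. A bound on the mean error finishes the proof. We use no outside regret theorem, exponential inequality or mixing time, and the uncertainty set need not contain the true dynamics.

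We do not prove the printed statement, because it is false. Theorem 1 below changes its two numerical hypotheses, and Theorems 2 and 3 show that both need changing. We know of no earlier correction or alternative proof.

Section II describes the model and the printed statement. Section III contains the proof, and Section IV the counterexamples. Section V discusses earlier work, and Section VI concludes.

## II. Problem Formulation

There are $K$ machines. Each has queue capacity $L_\lambda$ and completes up to $c$ tasks per slot. In slot $t$ the controller sees the queue vector $x(t)\in\{0,\dots,L_\lambda\}^K$ and the request vector $n(t)\in\mathcal M=\{0,\dots,n_{\max}\}^K$. Here $1\le c<n_{\max}$ are integers, and the queues start empty. Put
$$S=|\mathcal M|,\qquad G=Kn_{\max}.$$

An action $a$ assigns some of the new requests to machines within $k$ hops and denies the others. For each $j\ge0$, machine $i$ may admit at most $(b_j-x_i)^+$ requests from $j$ or more hops away. The integers $b_j\le L_\lambda$ encode the delay constraint, and $b_0=b_1=L_\lambda$. Let $A_k(x,n)$ be the set of feasible actions, and let $A_k$ be the union of these sets. If machine $i$ admits $a_i$ requests in total, the loss and the next queue vector are
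$$e(n,a)=\sum_i(n_i-a_i)\in[0,G],\qquad f(x,a)_i=(x_i+a_i-c)^+ .$$
The positive parts are left implicit in [1].

The requests form a Markov chain with unknown transition matrices $P^t$, unaffected by the actions. We write $\|\cdot\|$ for the maximum absolute row sum of a matrix, and $\operatorname{sp}(v)=\max v-\min v$ for the span of a vector.

### A. Assumptions on the Request Process

The three assumptions are those of [1].

*Assumption 1:* $\|P^t-P^{t'}\|\le L|t-t'|^\alpha$, where $L,\alpha>0$.

*Assumption 2:* Each $P^t$ is ergodic with mixing time at most $\tau$. From any slot and state, the expected time to visit all of $\mathcal M$ is at most $\tau_{\rm cov}$.

*Assumption 3:* $Z^t=(I-P^t-P^t_\infty)^{-1}$ satisfies $\|Z^t\|\le z$, where every row of $P^t_\infty$ is the stationary law of $P^t$.

As in the proof of [1, Lemma 1], the cover time refers to the time-varying chain. We use it only through the following consequence of Markov's inequality.

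**(C)** Given the past, a block of $\ell=\lceil2\tau_{\rm cov}\rceil$ consecutive slots contains every state with probability at least $1/4$.

If $\tau_{\rm cov}$ bounds only the cover time of each fixed $P^t$, then (C) still holds provided $L(2\tau_{\rm cov})^{1+\alpha}\le1/2$. Indeed, the chain frozen at the start of the block covers with probability at least $1/2$. It can be coupled to the true chain so that the two differ in the block with probability at most $L(2\tau_{\rm cov})^{1+\alpha}/2$.

### B. The CSO Algorithm

CSO splits the horizon $T$ into rounds of length $T_R$ and acts myopically in the first. Put
$$\rho=LT_R^\alpha .$$
Before each later round, it counts the transitions $N_{nn'}$ from $n$ to $n'$ inside the preceding round and sets
$$\hat P(n,n')=\frac{1+N_{nn'}}{S+N_n},\qquad N_n=\sum_{n'}N_{nn'} .$$
The uncertainty set $\mathcal U$ consists of the stochastic matrices whose entries are within $2\rho$ of those of $\hat P$ and whose mixing and cover times are at most $\tau$ and $\tau_{\rm cov}$. Writing $h_x=h(x,\cdot)$, CSO solves
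$$g+h(x,n)=(\mathcal Th)(x,n):=\min_{a\in A_k(x,n)}\Big[e(n,a)+\sup_{Q\in\mathcal U}(Qh_{f(x,a)})(n)\Big] \tag{1}$$
for a number $g$ and a function $h$. It then plays minimizing actions for the whole round, with ties broken arbitrarily. This is equation (5) of [1], written for losses.

Two details are left open in [1]. First, if $\mathcal U$ is empty, we replace it by $\{\hat P\}$. Second, (1) may have several solutions. We allow any solution that is *regular*, meaning that
$$h(x,n)-h(y,n)\le d(x,y):=\sum_i(x_i-y_i)^+\quad\text{for all }x,y,n. \tag{2}$$
Lemma 2 shows that regular solutions exist and are what value iteration produces.

### C. Regret and the Printed Statement

A policy is $T_R$-stationary if it applies one deterministic rule throughout each round. Such a policy $\pi$ may be chosen with knowledge of all the $P^t$, and it runs its own queues. The regret is
$$R_T=\max_\pi\frac1T\,\mathbb E\sum_{t=T_R+1}^T\big[e(n(t),a(t))-e(n(t),a^\pi(t))\big].$$
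Following [1], we omit the first round. Including it changes $R_T$ by at most $GT_R/T$.

Given $\delta>0$, let
$$\epsilon=\frac{\delta}{4K(n_{\max}-c)},\qquad W=n_{\max}^{2K}\,\tau_{\rm cov}\log\frac{2n_{\max}^K|A_k|}{\epsilon},$$
$$T_R=\bigg\lceil\Big(\frac{W}{2\epsilon L^2}\Big)^{\frac1{2\alpha+1}}\bigg\rceil,\qquad L_*=\frac{2\epsilon^{3\alpha+1}}{(2W)^\alpha(z+1)^{2\alpha+1}} . \tag{3}$$
In this notation, [1, Theorem 1] asserts that $R_T\le\delta$ whenever
$$L\le L_*\qquad\text{and}\qquad T_R^{1+\alpha}\ge\frac{4\mathrm e\tau}{2^\alpha L}. \tag{4}$$

## III. Regret of Centralized Service Offloading

The three lemmas hold for any round length. The first bounds the mean estimation error.

***Lemma 1:*** Let $\hat P$ be computed from a round whose last slot has transition matrix $P$. Then
$$\mathbb E\|\hat P-P\|\le\rho+24S\sqrt{\tau_{\rm cov}/T_R}.$$

*Proof:* The norm is at most $2$, so we may assume $T_R\ge144\tau_{\rm cov}$. Number the slots of the round $1,\dots,T_R$. The first $T_R-1$ slots contain $r=\lfloor(T_R-1)/\ell\rfloor\ge T_R/(4\tau_{\rm cov})$ disjoint blocks. By (C), $\min_nN_n$ stochastically dominates a binomial variable with parameters $r$ and $1/4$. With $D=r/8\ge4$, Chebyshev's inequality gives
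$$\Pr(\min_nN_n<D)\le 3/(2D).$$

Let $N_n(t)$ count the visits to $n$ up to slot $t$. Let $u_{n'}$ be the unit vector at $n'$, and put
$$M_n(t)=\sum_{s\le t:\ n(s)=n}\big(u_{n(s+1)}-P^s(n,\cdot)\big),\qquad Y_n(t)=\frac{\|M_n(t)\|_2^2}{(D+N_n(t))^2}.$$
Given the requests up to slot $s$, the summand with index $s$ has mean zero and mean squared length at most $1$. So the $j$th visit to $n$ raises $Y_n$ by at most $(D+j)^{-2}$ in conditional expectation. At $t=T_R-1$ we obtain
$$\mathbb EY_n\le\sum_{j\ge1}(D+j)^{-2}\le1/D .$$

By the definition of $\hat P$,
$$(S+N_n)(\hat P-P)(n,\cdot)=\big(\mathbf 1-SP(n,\cdot)\big)+M_n+\sum_{s<T_R:\ n(s)=n}(P^s-P)(n,\cdot).$$
The three terms have $\ell_1$ norms at most $2S$, $\sqrt S\|M_n\|_2$ and $\rho N_n$. If every $N_n\ge D$, then $S+N_n\ge(D+N_n)/2\ge D$, and hence
$$\|\hat P-P\|\le\rho+2S/D+2\Big(S\sum_nY_n\Big)^{1/2}.$$
Otherwise the norm is at most $2$. By Jensen's inequality,
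$$\mathbb E\|\hat P-P\|\le\rho+\frac{2S+3}{D}+\frac{2S}{\sqrt D}\le\rho+\frac{4S}{\sqrt D}.$$
The claim follows from $D\ge T_R/(32\tau_{\rm cov})$. ∎

The next lemma says that an extra queued task costs at most one denial.

***Lemma 2:*** $\mathcal T$ preserves regularity, so every limit of relative value iteration started at $0$ is regular. Moreover, (1) has a regular solution.

*Proof:* Let $h$ be regular, and let $a'$ attain the minimum in $(\mathcal Th)(y,n)$. At each machine $i$, delete $m_i=\min\{a'_i,(x_i-y_i)^+\}$ admitted requests, farthest first. The resulting action $a$ is feasible at $(x,n)$. It denies $\sum_im_i$ more requests than $a'$, and
$$d(f(x,a),f(y,a'))\le d(x,y)-\sum_im_i.$$
Hence $(\mathcal Th)(x,n)\le(\mathcal Th)(y,n)+d(x,y)$.

For existence, take $\beta\in[1/2,1)$. Iterating the contraction $h\mapsto\mathcal T(\beta h)$ from $0$ gives a regular fixed point $h^\beta$ with values in $[0,G/(1-\beta)]$. Put $\mu=\min h^\beta_0$ and $w=h_0^\beta-\mu$, and fix $Q\in\mathcal U$, which is irreducible. Regularity gives $h^\beta_0\ge\beta Qh^\beta_0$, so $\beta Qw\le w+G$.

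Starting at a zero of $w\ge0$ and following the positive entries of $Q$, we see that $w$ is bounded uniformly in $\beta$. By (2), so is $h^\beta-\mu$. Any limit point of $((1-\beta)\mu,\ h^\beta-\mu)$ as $\beta\to1$ is a regular solution of (1). ∎

We now convert estimation error into regret.

***Lemma 3:*** Fix a round after the first and condition on the earlier rounds. Let $\eta$ be the supremum of $\|Q-P^t\|$ over $Q\in\mathcal U$ and the slots $t$ of the round. In this round, the expected loss of CSO exceeds that of any non-anticipating policy by at most
$$3zG\eta\,T_R+2KL_\lambda .$$

*Proof:* Losses lie in $[0,G]$, so we may assume $z\eta\le1/3$. For every vector $v$ and every slot $t$ of the round,
$$\Big|\sup_{Q\in\mathcal U}(Qv)(n)-(P^tv)(n)\Big|\le\frac\eta2\operatorname{sp}(v). \tag{5}$$

Fix $x$. Denying every request costs at most $G$, and $h_{f(x,0)}\le h_x$ by (2). Every action has nonnegative loss and shortens each queue by at most $c$, so $h_{f(x,a)}\ge h_x-G$. Thus (1) gives
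$$\Big|g+h_x(n)-\sup_{Q\in\mathcal U}(Qh_x)(n)\Big|\le G\quad\text{for all }n.$$
The vector $P^t_\infty h_x$ is constant, and $Z^t$ maps constant vectors to constant vectors. Assumption 3 and (5) therefore yield
$$\operatorname{sp}(h_x)\le z\operatorname{sp}\big((I-P^t)h_x\big)\le z\big(2G+\eta\operatorname{sp}(h_x)\big).$$
Since $z\eta\le1/3$, we conclude that $\operatorname{sp}(h_x)\le3zG$ for every $x$.

By (1) and (5), the quantity
$$e(n,a)+(P^th_{f(x,a)})(n)-h(x,n)-g$$
is now at least $-3zG\eta/2$ for every feasible action, and at most $3zG\eta/2$ for the action of CSO.

Run CSO and the competing policy $\pi$ on the same requests, with queues $x(t)$ and $y(t)$. Put $\Delta_t=h(x(t),n(t))-h(y(t),n(t))$. Subtracting the two bounds gives
$$\mathbb E\big[e(n(t),a(t))-e(n(t),a^\pi(t))\big]\le3zG\eta+\mathbb E[\Delta_t-\Delta_{t+1}].$$
Sum over the round and use $|\Delta_t|\le KL_\lambda$, which follows from (2). ∎

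The corrected theorem follows by substitution.

***Theorem 1:*** Under Assumptions 1–3, CSO with any round length satisfies
$$R_T\le9zGS\Big(LT_R^\alpha+8\sqrt{\tau_{\rm cov}/T_R}\Big)+\frac{2KL_\lambda}{T_R}. \tag{6}$$
In particular, let $\delta>0$, let $T_R$ be given by (3), and put $\kappa=36\cdot2^\alpha S\,n_{\max}/(n_{\max}-c)$. Then $R_T\le\delta$ whenever
$$L\le L_*/\kappa^{2\alpha+1}\qquad\text{and}\qquad T_R\ge2KL_\lambda/\delta . \tag{7}$$
Both bounds remain true if the benchmark ranges over all non-anticipating policies.

*Proof:* Let $P$ be the matrix of the last slot of the preceding round. Every $Q\in\mathcal U$ has $\|Q-\hat P\|\le2S\rho$, so $\eta\le2S\rho+\|\hat P-P\|+\rho$. Lemma 1 gives
$$\mathbb E\eta\le3S\big(\rho+8\sqrt{\tau_{\rm cov}/T_R}\big).$$
Summing Lemma 3 over the rounds proves (6).

For the second claim we may assume $\delta<G$. Then $\epsilon\le n_{\max}/4$, the logarithm in $W$ exceeds $2$, and $W/(2\epsilon)\ge8\tau_{\rm cov}$. Let $t_0$ be the number inside the ceiling in (3), and put $\rho_0=Lt_0^\alpha$. Then
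$$t_0\rho_0^2=\frac W{2\epsilon},\qquad \rho_0^{2\alpha+1}=2^{1-2\alpha}\,\frac{L}{L_*}\Big(\frac{\epsilon}{z+1}\Big)^{2\alpha+1}. \tag{8}$$
By (7), the second identity gives $\rho_0\le2\epsilon/(\kappa(z+1))\le1$. The first then gives $t_0\ge1$, so $\rho\le2^\alpha\rho_0$. It also gives $8\sqrt{\tau_{\rm cov}/T_R}\le3\rho$. The first term of (6) is therefore at most
$$36zGS\rho\le72\cdot2^\alpha GS\epsilon/\kappa=\delta/2 .$$
The second term is at most $\delta/2$ by (7). ∎

The drift threshold in (7) has the same dependence on $\delta$, $z$ and $\tau_{\rm cov}$ as the printed one. For small $\delta$, the second condition in (7) follows from the first, because $T_R\ge8\tau_{\rm cov}/\rho^2$ and $\rho=O(\delta)$. With a different round length, (6) tolerates more drift than [1] claims.

***Corollary 1:*** Fix all parameters except $\delta\in(0,1)$ and $L$. There is a constant $C$ such that CSO, with rounds of length of order $\delta^{-2}$, has $R_T\le\delta$ whenever $L\le\delta^{2\alpha+1}/C$. For small $\delta$, this includes every $L\le L_*$.

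*Proof:* Take $T_R=\lceil C'\delta^{-2}\rceil$, with $C'$ so large that the terms of (6) not involving $L$ total at most $\delta/2$. The remaining term is $O(L\delta^{-2\alpha})$. Finally, $L_*=O(\delta^{3\alpha+1})$. ∎

## IV. Necessity of the Corrected Hypotheses

The two examples in this section are not used in the proof of Theorem 1. Both have independent requests, and both satisfy Assumption 2 under either reading of the cover time.

### A. The Queue Capacity

Assumptions 1–3 concern only the requests, but long queues can remember a decision for many rounds. This defeats every learning algorithm.

***Theorem 2:*** Let $K=3$, $k=c=\alpha=1$, $n_{\max}=4$ and $\delta=1/10$. There are $\tau$, $\tau_{\rm cov}$ and $z$ such that, for every sufficiently small $L$, condition (4) holds and the following is true. For suitable $L_\lambda$ and $T$, there are two request processes satisfying Assumptions 1–3 such that every online algorithm has $R_T>\delta$ on at least one of them.

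*Proof:* Place the machines on a path $1-2-3$. Let $L_\lambda=H+1$ and $T=2H$, where $H$ is a large multiple of $T_R$. Put $\theta=1/320$ and $J=\lceil2/L\rceil$.

Requests are independent across slots. With probability $\theta$, the vector $n(t)$ is uniform on $\mathcal M$. Otherwise it equals $\nu$ with probability $\min\{(t-H)^+/J,1\}$, and $(0,4,0)$ with the remaining probability. The *left* process has $\nu=(4,0,0)$, and the *right* process has $\nu=(0,0,4)$.

Each $P^t$ has identical rows, so $Z^t=I-2P^t$. The assumptions hold with $\tau=1$, $\tau_{\rm cov}=125^2/\theta$ and $z=3$. For $H\ge12$ the set $A_k$ does not depend on $H$, and so neither do $T_R$ and $L_*$. Since $LT_R^2\to\infty$ as $L\to0$, condition (4) holds for small $L$.

Call a slot *typical* if its request vector is $(0,4,0)$ in the first half, or $\nu$ in the second half. Let $\xi_1$ and $\xi_2$ count the other slots in the two halves. Then $\mathbb E(\xi_1+\xi_2)\le2\theta H+J$.

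For the left process, the benchmark splits the four requests of a typical slot among the machines as $(1,1,2)$ in the first half and as $(2,2,0)$ in the second. It denies everything in the other slots. No queue overflows, so it loses at most $12(\xi_1+\xi_2)$. The right process is symmetric.

Now take any online algorithm. Let $F_1$ and $F_2$ be its losses in the two halves, and let $x$ be its queue vector after slot $H$. The law of $(F_1,x)$ is the same under both processes. At most $3H$ tasks are completed in the first half, so
$$F_1+x_1+x_2+x_3\ge H-4\xi_1 .$$
In the second half, machine $i$ can admit at most $2H-x_i$ tasks. Requests arriving at machine 1 can go only to machines 1 and 2. So $F_2\ge x_1+x_2-4\xi_2$ for the left process, and likewise $F_2\ge x_2+x_3-4\xi_2$ for the right.

Averaged over the two processes, the expected loss is therefore at least $H/2-4\mathbb E(\xi_1+\xi_2)$. Omitting the first round removes at most $12T_R$. For one of the processes,
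$$R_T\ge\frac{H/2-16(2\theta H+J)-12T_R}{2H},$$
and this tends to $1/5>\delta$ as $H\to\infty$. ∎

### B. The Size of the Uncertainty Set

The set $\mathcal U$ has radius $2\rho$ in each entry, so its radius in the row sum norm can be of order $S\rho$. The next example shows that the factor $S$ in $\kappa$ is needed even when the queue condition holds. It uses the freedom in tie-breaking that [1] allows.

***Theorem 3:*** Let $K=1$, $n_{\max}=L_\lambda=2c$, $\alpha=1/2$, $z=3$ and $\delta=c/25$, with $c$ large. Let the requests be independent and uniform on $\{0,\dots,2c\}$. For suitable $\tau=\tau_{\rm cov}$ and any $1\le\kappa'\le c/400$, the choice $L=L_*/\kappa'^2$ satisfies (4) and $T_R\ge2KL_\lambda/\delta$. Nevertheless, for some choice of regular solutions and minimizing actions, CSO has $R_T>\delta$ for all large $T$.

*Proof:* Choose $\tau=\tau_{\rm cov}$, depending only on $c$, to bound the mixing and cover times of every stochastic matrix whose square has all entries at least $1/(2S)$. By (8), $\rho_0=1/(400\kappa')$. Hence
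$$1/c\le\rho\le1/100,\qquad T_R\rho^2\ge200c^2\tau_{\rm cov}\log(400c).$$
Both conditions on $T_R$ follow.

The true matrix $P$ is constant in time, so Lemma 1 holds without its term $\rho$. By Markov's inequality, $\|\hat P-P\|\le\rho$ with probability $1-o(1)$ as $c\to\infty$. Consider a round whose estimate satisfies this inequality.

All entries of $\hat P$ are at most $2\rho$. The entrywise constraints on row $n$ thus define the set $\mathcal B_n$ of probability vectors $q\le\hat P(n,\cdot)+2\rho$. Replacing row $n$ of $P$ by any such $q$ gives a member of $\mathcal U$, because $q(n)\le4\rho\le1/2$. So the supremum in (1) runs over exactly $\mathcal B_n$.

Put $\psi(n)=(n-c)^+$ and $(\Phi\varphi)(n)=\max_{q\in\mathcal B_n}q\cdot(\psi+\varphi)$. Any element of $\mathcal B_n$ can be brought into $\mathcal B_{n'}$ by moving mass at most $\rho$, so
$$\operatorname{sp}(\Phi\varphi)\le\rho\big(c+\operatorname{sp}(\varphi)\big).$$
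Apply Brouwer's theorem to $\varphi\mapsto\Phi\varphi-(\Phi\varphi)(0)$ on the set $\{\varphi(0)=0,\ \operatorname{sp}(\varphi)\le c/4\}$. It gives $\varphi$ and $g$ with $\Phi\varphi=g+\varphi$.

The function $\psi+\varphi$ is larger at every state at or above $3c/2$ than at every state below $c$. The upper limits in $\mathcal B_n$ for the former states sum to at least $\rho c\ge1$. Hence a maximizing $q$ puts no mass below $c$.

Define the regular function $h(x,n)=(x+n-c)^++\varphi(n)$. We have $h_y\le y+\psi+\varphi$, with equality at states at or above $c$. Therefore $\max_{q\in\mathcal B_n}q\cdot h_y=y+g+\varphi(n)$, and
$$(\mathcal Th)(x,n)=g+\varphi(n)+\min_a\big[n-a+(x+a-c)^+\big]=g+h(x,n).$$
The minimum is attained at $a=\min\{n,(c-x)^+\}$. With this action CSO loses at least $(n-c)^+$, whose mean is at least $c/4$.

Compare this with the stationary policy that admits as much as possible. Its queue satisfies $x\le c$, and it loses $(x+n-2c)^+$. With probability at least $1/4$, the preceding slot had at most $c/2$ requests, and then $x\le c/2$. Its mean loss is therefore at most
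$$\frac34\cdot\frac c4+\frac14\cdot\frac c{16}+O(1)=\frac{13c}{64}+O(1).$$
So $\liminf_{T\to\infty}R_T\ge(3/64-o(1))c>\delta$. ∎

On this family Theorem 1 uses $\kappa\le306c$, so its factor is optimal there up to an absolute constant. We do not claim that the numerical constant or the factors $2^\alpha$ and $n_{\max}/(n_{\max}-c)$ are optimal in general.

## V. Related Work

The model, the algorithm and the parameters in (3) are due to [1], as is the use of cover times to count samples. CSO builds on the online algorithm of [2] and on robust dynamic programming [3].

Telescoping the optimality equation is a standard device in average-reward learning [4]. Its closest use is in [5], where the effect of drift is bounded by the transition error times the span of the bias, and the span is bounded by the diameter. In [6], the plug-in method is analyzed through the spans of the true and estimated biases. In contrast, Lemma 3 needs the span only in the request coordinate and obtains it from the request chain alone. The use of the fundamental matrix for perturbation bounds goes back to [7].

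Lemma 2 follows the classical method of propagating inequalities through value iteration, which is surveyed in [8], and ends with the usual vanishing discount argument. Queueing structure is used in [9] and [10] to obtain regret bounds that do not depend on the diameter. In [11], it is shown for finite horizons that only the exogenous dynamics need to be estimated and that optimism is unnecessary.

The weighted second moment in Lemma 1 is the device behind the Hájek–Rényi inequality [12]. The left/right construction in Theorem 2 adapts a familiar adversary for the online matching problem [13].

Table I compares the two arguments.

| y = yes, n = no | [1] | this paper |
|---|---|---|
| relies on an outside regret analysis | y | n |
| needs the true matrices to lie in $\mathcal U$ | y | n |
| uses an exponential tail bound | y | n |
| has a condition involving the mixing time | y | n |
| covers all non-anticipating benchmarks | n | y |

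TABLE I. Comparison with the original argument.

## VI. Conclusion

We gave an elementary proof that CSO has average regret at most $\delta$ under slow drift. The main step bounds the variation of the value function in the request coordinate, which makes the regret linear in the estimation error. The printed hypotheses of [1, Theorem 1] do not suffice: rounds must be long compared with the queues, and the drift threshold must account for the entrywise uncertainty set. With these corrections, the guarantee holds against every non-anticipating policy.
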